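\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\ha}{{\hat a}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\model}{NTP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{Nearly Instance-Optimal Neural Contextual Bandits\\ through Targeted Reward Perturbations}
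\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbing the rewards lets a neural bandit explore without a covariance matrix. Jia et al.\ proved an $\tilde O(\tilde d\sqrt T)$ regret bound for this approach, where $\tilde d$ is the effective dimension of the neural tangent kernel matrix, and covariance-based methods have since reached $\tilde O(\sqrt{\tilde dT})$. Both are worst-case rates. We direct the perturbations at the arms that are still unresolved, and obtain a regret of $\tilde O(\min\{G_0,\sqrt{\tilde dT}\})$, where $G_0$ is a regularized Graves--Lai constant of the instance. The bound holds at every horizon and has no additive term in the dimension, the number of arms or the inverse gap. Up to logarithmic factors, the algorithm matches, on the instance at hand, every policy whose worst-case regret over a ball of constant-factor larger radius is below $T\Delta/8$, where $\Delta$ is the smallest gap. To our knowledge, such a guarantee is new even for linear bandits.
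\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly chooses among arms described by feature vectors and sees only the reward of its choice. The model is widely used in recommendation \citep{li2010}. Every pull of a suboptimal arm has a cost, and it also yields information about the other arms. How much that information is worth depends on the instance.

Linear bandits \citep{abbasi2011} and kernel bandits \citep{valko2013} share information between arms through a fixed feature map. Neural bandits fit a deep network instead, and are analyzed through the neural tangent kernel (NTK) \citep{jacot2018}. NeuralUCB \citep{zhou2020} and NeuralTS \citep{zhang2021} have regret $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension of the NTK matrix, but they invert a matrix indexed by the network parameters. The NPR algorithm of Jia et al.~\citep{jia2022} avoids this matrix by training on perturbed rewards and acting greedily. For $K$ arms, noise level $R$, reward norm $S$ and regularization $\rho$, their main theorem gives
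\begin{equation}\label{eq:npr}
R_T=\tilde O\Big(\Gamma\,\big(R\sqrt{\tilde d}+\sqrt\rho\,S\big)\sqrt{\tilde dT}\Big)+K,
\end{equation}
where $\Gamma$ grows without bound as the NTK matrix becomes singular. Later algorithms that use the covariance matrix attain $\tilde O(\sqrt{\tilde dT})$ \citep{kassraie2022,salgia2023}.

However, these bounds charge an easy reward function as much as the hardest one. For linear bandits, the true price of an instance is known as $T\to\infty$: it is $\log T$ times the value of a design problem, called the Graves--Lai constant \citep{graves1997,lattimore2017}. The finite-time versions of this result that we know of carry further terms that grow with the dimension or the inverse gap and can exceed the leading term. The asymptotic result also says little about neural bandits. A nonsingular NTK matrix can represent every reward vector, so only a norm constraint links the arms.

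In this work, we give a perturbed-reward algorithm whose regret is proportional, up to logarithmic factors, to a regularized Graves--Lai constant $G_0$ at every horizon. In the setting of \citep{jia2022}, with constant $R$ and smallest gap $\Delta$, Theorem~\ref{thm:main} shows that with probability $1-\delta$ both
\[
R_T=O\big(G_0\log(KT/\delta)\log(4/\Delta)\big)
\qquad\text{and}\qquad
R_T=\tilde O\big(\sqrt{\tilde dT}+S\sqrt{\rho T}\big).
\]
The second bound removes from \eqref{eq:npr} a factor $\Gamma\sqrt{\tilde d}$ and the additive $K$. The first is our main contribution. Theorem~\ref{thm:compete} shows that it is optimal up to logarithmic factors and a constant factor in the norm bound, and extends the comparison to instances with arbitrarily small gaps. The key step is Lemma~\ref{lem:mono}: learning the gaps coarsely, without knowing which near-optimal arms are cheap, costs at most a constant times as much as verifying them with full knowledge of the instance.

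\section{Related Work}

Reward perturbation was developed for linear and generalized linear bandits in \citep{kveton2019,kveton2020}, recast as a linear perturbation of the loss in \citep{janz2024}, and analyzed for networks in \citep{jia2022}. Recent work on linear bandits obtains the minimax rate $O(d\sqrt T)$ by randomized sampling \citep{gopalan2026} and by elimination \citep{wang2026}. These results concern the worst case. Lattimore and Szepesv\'ari~\citep{lattimore2017} showed that optimism and Thompson sampling can be arbitrarily far from optimal on individual linear instances, because they stop pulling arms that are clearly suboptimal but informative.

Asymptotically optimal linear bandit algorithms appear in \citep{lattimore2017,tirinzoni2020,kirschner2021}. The finite-time bounds of \citep{tirinzoni2020,lee2021,wagenmaker2023} have the Graves--Lai constant in the leading term, together with instance-dependent terms that this constant does not control. Our bound has no such terms, though it gives up the exact asymptotic constant. For kernel bandits, gap-dependent bounds are given in \citep{camilleri2021}, and instance-dependent upper and lower bounds for Mat\'ern kernels in \citep{shekhar2022}.

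The closest algorithm is RegretMED of Wagenmaker, Katz-Samuels and Jamieson~\citep{wagenmaker2021}, whose regret is bounded through Gaussian widths and the smallest gap. We take its outer loop: halve an accuracy level, compute a design weighted by estimated gaps, and commit when the design is too expensive or the best arm is clear. Sampling from a design without rounding, followed by robust mean estimation, is from \citep{camilleri2021}. Our inner loop is a greedy design method in the tradition of Fedorov~\citep{fedorov1972}, with gains estimated by random projections as in \citep{spielman2011}. The proofs also use the log-determinant optimality condition of Kiefer and Wolfowitz~\citep{kiefer1960} and standard change-of-measure arguments \citep{lattimore2020}. What we add is the comparison of designs across accuracy levels, the finite-time optimality that follows from it, and a constant-factor solution of the design problem by network fits alone.

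\section{Neural Bandit Learning with Targeted Perturbations}
\label{sec:method}

There are $K\ge2$ arms with unit context vectors $x_1,\dots,x_K\in\RR^d$ and mean rewards $h=(h_1,\dots,h_K)\in[0,1]^K$. The horizon $T\ge2$ is known. In round $t$ the learner pulls $a_t$ and observes $h_{a_t}+\xi_t$. Conditionally on all earlier events, including the learner's random draws, $\xi_t$ has mean zero and variance at most $R^2$. This is weaker than the sub-Gaussian assumption of \citep{jia2022}. Fix a best arm $a^*$ and let
\[
\Delta_a=h_{a^*}-h_a,\qquad \Delta=\min_{a\ne a^*}\Delta_a,\qquad R_T=\sum_{t=1}^T\Delta_{a_t}.
\]
Let $H$ be the NTK matrix of the arms (Appendix~\ref{app:background}). As in \citep{jia2022}, we assume $H\succeq\lambda_0I$ for some $\lambda_0>0$. We also assume that a bound $S\ge\max\{1,\sqrt{h^\top H^{-1}h}\}$ is known.

The network is $f(x;\theta)=\sqrt m\,W_L\,\mathrm{ReLU}(W_{L-1}\cdots\mathrm{ReLU}(W_1x))$, with depth $L\ge2$, width $m$ and parameters $\theta\in\RR^p$. At the initial point $\theta_0$ the entries are independent, $\cN(0,2/m)$ in the hidden layers and $\cN(0,1/m)$ in the last. We subtract the initial output and write
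\[
F_a(u)=f(x_a;\theta_0+u/\sqrt m)-f(x_a;\theta_0),\qquad g_a=\nabla F_a(0).
\]
For weights $N\in\RR_+^K$ and reward totals $y\in\RR^K$, the training loss is
\begin{equation}\label{eq:loss}
\cL(u)=\frac12\sum_aN_aF_a(u)^2-\sum_ay_aF_a(u)+\frac\lambda2\|u\|^2 .
\end{equation}
If $N_a$ counts the pulls of arm $a$ and $y_a$ sums their rewards, this is the regularized square loss up to a constant. Let $\Fit(N,y)\in\RR^K$ be the vector $(F_a(u))_a$ after $n_{\rm gd}$ steps of gradient descent on $\cL$ from $u=0$ with step size $\eta$.

NPR perturbs $y_a$ with a variance proportional to the number of past pulls of $a$. We instead perturb the arms whose gaps are still uncertain, and select the arm whose prediction responds most per unit of estimated regret. That arm need not be a candidate for the optimum. We call the method Neural bandit with Targeted Perturbations (\model{}). In Algorithm~\ref{alg:main}, $e_a$ is a standard basis vector of $\RR^K$, and to \emph{commit} means to pull $\ha$ in all remaining rounds. The parameters are
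\begin{gather*}
\lambda=(200S)^{-2},\qquad q=1+\lceil\log_2K\rceil,\qquad \tau=\frac{\lambda}{3Lq},\qquad n=10^5(1+R^2),\\
J=\text{least odd integer}\ge8\log\frac{8KT}\delta,\qquad J'=\Big\lceil11\log\frac{32KT^2}{\tau\delta}\Big\rceil,\\
\iota=\frac{\tau}{100T^3},\qquad Y=8KT\sqrt{J'},\qquad \eta=\frac1{\lambda+3LT},\qquad n_{\rm gd}=\Big\lceil\frac1{\eta\lambda}\log\frac{6LY}{\lambda\iota}\Big\rceil .
\end{gather*}
We have not optimized the numerical constants.

\begin{algorithm}[t]
\caption{Neural bandit with targeted perturbations (\model{})}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw $\theta_0$. Set $\ha=1$ and $\hat\Delta_a=0$ for all $a$.
\FOR{epoch $k=0,1,\dots$}
\STATE Set $\eps_k=2^{1-k}$ and $c_a=\hat\Delta_a+\eps_k$ for all $a$.
\STATE If $\hat\Delta_a>\eps_k/2$ for all $a\neq\ha$, or if $\eps_k<1/T$, \textbf{commit}.\label{line:stop}
\STATE Set $N=0$ and $\hat V_a=1+\|g_a-g_\ha\|^2/(\lambda c_a^2)$ for all $a$.
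\WHILE{$\max_a\hat V_a>9$}
\STATE Set $\hat p_a=(\hat V_a/\|\hat V\|_q)^{q-1}$ for all $a$.
\STATE For $j\le J'$, draw independent $\gamma^j_a\sim\cN(0,1)$ and set $y^j=\sum_a\gamma_a^j\sqrt{\hat p_a}\,(e_a-e_\ha)/c_a$.
\STATE Select $b\in\argmax_i\,c_i^{-1}\sum_{j\le J'}\Fit(N,y^j)_i^2$, and compute $\hat\kappa=\Fit(N,e_b)$.
\STATE Subtract $\tau(\hat\kappa_a-\hat\kappa_\ha)^2/\big(c_a^2(1+\tau\hat\kappa_b)\big)$ from each $\hat V_a$. Add $\tau$ to $N_b$.
\STATE If $\sum_aN_ac_a>T\eps_k/(Jn)$, \textbf{commit}.\label{line:budget}
\ENDWHILE
\FOR{$j=1,\dots,J$}
\STATE Pull each arm $a$ an independent $\mathrm{Poisson}(nN_a)$ number of times.
\STATE Let $y_a$ be the sum of these rewards divided by $n$, and set $\hat h^j=\Fit(N,y)$.
\ENDFOR
\STATE Set $D_a=\mathrm{median}_j(\hat h_a^j-\hat h_\ha^j)$ for all $a$.
\STATE Update $\ha\in\argmax_aD_a$ and $\hat\Delta_a=\max_iD_i-D_a$.
\ENDFOR
\end{algorithmic}
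\end{algorithm}

Each epoch first plans and then samples. The while loop builds an allocation $N$ from perturbations alone and pulls no arm. In it, $\hat V_a$ tracks the uncertainty about arm $a$ relative to its estimated gap. The epoch then samples from $N$ in $J$ batches and refines the gaps. The run ends as soon as $T$ pulls have been made. No $p\times p$ or $K\times K$ matrix is formed, and the total number of network fits is $\tilde O(LS^2T)$, compared with $T$ for NPR.

\section{Regret Analysis}
\label{sec:regret}

This section states the lemmas and derives the main theorem from them. The lemmas are proved in Appendix~\ref{app:proofs}. The letter $C$ denotes absolute constants, and $S_0=2100S$, $S_1=2S_0$.

Let $\phi_1,\dots,\phi_K$ be vectors with Gram matrix $H$, and let $z_a=\phi_a-\phi_{a^*}$. There are vectors $v_h$ and $v_1$ such that, for all $a$,
\begin{equation}\label{eq:represent}
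\la\phi_a,v_h\ra=h_a,\quad\|v_h\|\le S,\qquad\la\phi_a,v_1\ra=1,\quad\|v_1\|\le2 .
\end{equation}
The first exists by the definition of $S$, and the second by Appendix~\ref{app:background}.

\begin{definition}\label{def:G}
Let $P_s(N)=s^{-2}I+\sum_aN_a\phi_a\phi_a^\top$. An allocation $N\in\RR_+^K$ is \emph{$(\eps,s)$-feasible} if $\|z_a\|_{P_s(N)^{-1}}\le\Delta_a+\eps$ for all $a$. Equivalently,
\begin{equation}\label{eq:feasible}
\la z_a,v\ra^2\le(\Delta_a+\eps)^2\Big(\frac{\|v\|^2}{s^2}+\sum_bN_b\la\phi_b,v\ra^2\Big)\qquad\text{for all $a$ and $v$.}
\end{equation}
For $\eps\ge0$, let $G_\eps(s)$ be the infimum of the \emph{cost} $\sum_aN_a(\Delta_a+\eps)$ over all $(\eps,s)$-feasible $N$.
\end{definition}

Thus $G_0(s)$ is the Graves--Lai constant with a ridge term. At $\eps>0$ the constraints are looser, but every pull costs at least $\eps$. This reflects a learner who cannot yet tell the $\eps$-optimal arms apart.

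We first relate the network to its linearization. Let $A(N)=\lambda I+\sum_aN_ag_ag_a^\top$.

\begin{lemma}\label{lem:network}
If $m\ge\mathrm{poly}(T,K,L,S,\lambda_0^{-1},\log(1/\delta))$, the following event $E_0$ has probability at least $1-\delta/4$ over $\theta_0$.
\begin{enumerate}
\item[(i)] $\|g_a\|^2\le3L$ for all $a$, and some $u^*$ with $\|u^*\|\le2S$ satisfies $\la g_a,u^*\ra=h_a$ for all $a$.
\item[(ii)] For every $u$ there is $v$ with $\|v\|^2\le3\|u\|^2$ and $\la\phi_a,v\ra=\la g_a,u\ra$ for all $a$.
\item[(iii)] If $\|N\|_1\le T$ and $\|y\|_1\le Y$, then $|\Fit(N,y)_a-g_a^\top A(N)^{-1}\sum_by_bg_b|\le\iota$ for all $a$.
\end{enumerate}
\end{lemma}

From now on we fix $\theta_0\in E_0$. For the analysis, we let sampling continue past round $T$ until the algorithm commits, and charge a further $T\Delta_\ha$ for committing. This only increases the regret.

The next lemma shows that the estimated gaps are accurate at the scale of each epoch.

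\begin{lemma}\label{lem:gaps}
There is an event $E_1$ of probability at least $1-\delta/4$ on which, at the start of every epoch $k$,
\begin{equation}\label{eq:invariant}
|\hat\Delta_a-\Delta_a|\le\Delta_a/8+\eps_k/2\qquad\text{for all }a .
\end{equation}
In particular, $\Delta_\ha\le\eps_k$ and $\frac12(\Delta_a+\eps_k)\le c_a\le\frac32(\Delta_a+\eps_k)$.
\end{lemma}

Given such estimates, the perturbations find an allocation whose cost is within a constant factor of $G_{\eps_k}(S_0)$.

\begin{lemma}\label{lem:design}
There is an event $E_2$ of probability at least $1-\delta/4$ such that, on $E_1\cap E_2$, every allocation formed in every epoch $k$ satisfies $\sum_aN_ac_a\le C\,G_{\eps_k}(S_0)$.
\end{lemma}

It remains to control $G_{\eps_k}$ at the coarse scales. An optimal allocation for $G_0$ may pull arms with tiny gaps very often, and rely on them to learn about distant arms. Those pulls are too expensive at a coarse scale. The following lemma shows that they can always be replaced.

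\begin{lemma}\label{lem:mono}
For $s\ge1$ and $0\le\eps\le\eps'$ with $\eps'>0$, we have $G_{\eps'}(s)\le24\,G_\eps(2s)+4\eps'$.
\end{lemma}

For the worst-case bound we use the effective dimension of \citep{jia2022} at regularization $\rho$, namely $\tilde d_\rho=\log\det(I+TH/\rho)/\log(1+TK/\rho)$.

\begin{lemma}\label{lem:effdim}
For $\eps>0$, we have $G_\eps(s)\le(4/\eps)\log\det(I+4s^2H/\eps^2)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, let $m$ be as in Lemma~\ref{lem:network}, and put
\[
\beta=(1+R^2)\log(KT/\delta),\qquad \ell=\log\big(4/\max\{\Delta,1/T\}\big).
\]
With probability at least $1-\delta$, the regret of \model{} satisfies both
\begin{align}
R_T&\le C\inf_{\eps\ge0}\big\{T\eps+\beta\ell\,G_\eps(S_1)\big\}+C\beta,\label{eq:main}\\
R_T&\le C\inf_{\rho>0}\Big\{\sqrt{\beta\,\tilde d_\rho T\log(1+TK/\rho)}+S\sqrt{\rho T}\Big\}+C\beta.\label{eq:worst}
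\end{align}
If the best arm is unique, then on the same event
\begin{equation}\label{eq:instance}
R_T\le C\beta\ell\,G_0(S_1).
\end{equation}
\end{theorem}

\begin{proof}
Let $Z_k$ be the regret of the sampling step of epoch $k$, and let $\mu_k=Jn\sum_aN_a\Delta_a$ be its mean given the past and the allocation. Both are zero if that step is not reached. The counts are Poisson and $e^x-1\le2x$ on $[0,1]$, so $e^{Z_k-2\mu_k}$ has conditional mean at most one. By Markov's inequality,
\[
\sum_kZ_k\le2\sum_k\mu_k+\log(4/\delta)
\]
with probability at least $1-\delta/4$. We work on the intersection of this event with $E_0$, $E_1$ and $E_2$.

If $\eps_k<7\Delta/8$, then \eqref{eq:invariant} gives $\ha=a^*$ and $\hat\Delta_a>\eps_k/2$ for $a\ne a^*$, so the algorithm commits. Hence only epochs in
\[
\cK=\{k\ge0:\eps_k\ge\max\{7\Delta/8,\,1/T\}\}
\]
pass line~\ref{line:stop}, and $|\cK|\le C\ell$. In an epoch that samples, $\Delta_a\le2c_a$, the budget in line~\ref{line:budget} and Lemma~\ref{lem:design} give
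\[
\mu_k\le2Jn\sum_aN_ac_a\le C\min\{T\eps_k,\ \beta G_{\eps_k}(S_0)\}.
\]

Now consider the cost of committing. Under the first condition of line~\ref{line:stop}, \eqref{eq:invariant} shows that every $a\ne\ha$ has $\Delta_a>0$, so the cost is zero. Under the second it is at most $T\eps_k<1$. In line~\ref{line:budget} it is at most $T\eps_k$, and Lemma~\ref{lem:design} gives $T\eps_k<Jn\sum_aN_ac_a\le C\beta G_{\eps_k}(S_0)$. In all cases,
\begin{equation}\label{eq:scales}
R_T\le C\sum_{k\in\cK}\min\{T\eps_k,\ \beta G_{\eps_k}(S_0)\}+C\beta .
\end{equation}

Fix $\eps\ge0$. The terms with $\eps_k<\eps$ sum to at most $2T\eps$. By Lemma~\ref{lem:mono}, each other term is at most $\beta(24G_\eps(S_1)+4\eps_k)$. Since $\sum_k\eps_k\le4$, this proves \eqref{eq:main}.

Fix $\rho>0$, and put $\gamma=\log\det(I+TH/\rho)$ and $\eps=\max\{2S_0\sqrt{\rho/T},\sqrt{\beta\gamma/T}\}$. For $\eps_k\ge\eps$, Lemma~\ref{lem:effdim} gives $G_{\eps_k}(S_0)\le4\gamma/\eps_k$. So the sum in \eqref{eq:scales} is at most $2T\eps+8\beta\gamma/\eps$, which proves \eqref{eq:worst}.

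Finally, suppose $\Delta>0$ and let $v=h_{a^*}v_1-v_h$. Then $\|v\|\le3S$ and $\la\phi_a,v\ra=\la z_a,v\ra=\Delta_a$. By \eqref{eq:feasible}, every $(0,S_1)$-feasible $N$ has $1\le9S^2/S_1^2+\sum_bN_b\Delta_b^2$. Hence $G_0(S_1)\ge1/2$, and \eqref{eq:instance} follows from \eqref{eq:main} with $\eps=0$.
\end{proof}

\section{Comparison with Other Policies}
\label{sec:compare}

We report no experiments. Instead we compare \model{} analytically with an arbitrary policy, which may be designed with knowledge of $h$.

\subsection{Comparison on a given instance}

In this subsection the noise is standard Gaussian, so $R=1$. Write $R_T^\pi(h')$ for the expected regret of a policy $\pi$ under mean rewards $h'$. For a set of arms $\cA\ni a^*$, let
\[
\cH_\cA=\Big\{(h_a+\la\phi_a,v\ra)_{a\in\cA}:\ \|v\|\le8S_1,\ \max_{a\in\cA}|\la\phi_a,v\ra|\le5\Big\}.
\]
These instances have bounded means and norm $O(S)$. Let $\cM(\cA)$ be the minimax expected regret over $\cH_\cA$ in the problem whose only arms are $\cA$. Note that $\cM(\{a^*\})=0$.

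A policy that does well on $\cH_\cA$ must collect enough information under $h$.

\begin{lemma}\label{lem:lower}
Let $\pi$ be a policy for the arms $\cA\ni a^*$, and let $N$ be its vector of expected pull counts under $h$.
\begin{enumerate}
\item[(i)] If $0<\eps\le1$ and $R_T^\pi\le T\eps/8$ on $\cH_\cA$, then $\|z_a\|_{P_{2S_1}(256N)^{-1}}\le\Delta_a+\eps$ for all $a\in\cA$.
\item[(ii)] If $\cA=[K]$ and $R_T^\pi\le\bar R$ on $\cH_{[K]}$, where $1\le\bar R<T\Delta/8$, then
\[
R_T^\pi(h)\ge\tfrac12\,G_0(S_1)\log\big(T\Delta/(8\bar R)\big).
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:compete}
Let $\pi$ be any policy with expected regret at most $\bar R$ on $\cH_{[K]}$, where $\bar R\ge1$, and let $\cA=\{a:\Delta_a\le8\bar R/T\}$. On the event of Theorem~\ref{thm:main}, the regret of \model{} satisfies
\begin{equation}\label{eq:oracle}
R_T\le C\beta\ell\,\big(R_T^\pi(h)+\cM(\cA)+1\big).
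\end{equation}
If $\bar R<T\Delta/8$, then
\begin{equation}\label{eq:ratio}
R_T\le C\ell\,\frac{\log(KT/\delta)}{\log(T\Delta/(8\bar R))}\;R_T^\pi(h).
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:ratio} follows from \eqref{eq:instance} and Lemma~\ref{lem:lower}(ii).

For \eqref{eq:oracle}, put $\eps=8(\cM(\cA)+1)/T$. If $\eps>1$, the bound follows from $R_T\le T$. Otherwise, take a policy for $\cA$ with regret at most $T\eps/8$ on $\cH_\cA$, and let $N'$ be its expected counts under $h$. By Lemma~\ref{lem:lower}(i), $256N'$ satisfies the $(\eps,S_1)$-feasibility constraints of the arms in $\cA$.

Let $N$ be the expected counts of $\pi$ under $h$. If $a\notin\cA$, then $8\bar R/T<\Delta_a\le1$, and Lemma~\ref{lem:lower}(i), applied to $\pi$ on $[K]$, gives $\|z_a\|_{P_{2S_1}(256N)^{-1}}\le2\Delta_a$. Since $4P_{2S_1}(256N)=P_{S_1}(1024N)$, the allocation $1024N$ satisfies the constraint of arm $a$. So $1024N+256N'$ is $(\eps,S_1)$-feasible, and
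\[
G_\eps(S_1)\le1024\big(R_T^\pi(h)+T\eps\big)+256\big(T\eps/8+T\eps\big).
\]
Substituting this into \eqref{eq:main} proves \eqref{eq:oracle}.
\end{proof}

For a competitor with a worst-case guarantee $\bar R=\tilde O(\sqrt{\tilde dT})$, inequality \eqref{eq:ratio} applies once $T$ exceeds $\tilde d/\Delta^2$ by logarithmic factors. At shorter horizons, \eqref{eq:oracle} adds only the minimax regret of the arms that the competitor's guarantee does not force it to tell apart. If $\pi$ always pulls $a^*$ and $\bar R$ is large, \eqref{eq:oracle} becomes $R_T\le C\beta\ell(\cM([K])+1)$.

\subsection{Comparison on linear bandits}

Consider a linear bandit $h_a=\la x_a,\theta\ra\in[0,1]$ with a unique best arm, whose arms span $\RR^d$ and need not have unit norm. Its Graves--Lai constant is
\[
c^*=\inf\Big\{\sum_aN_a\Delta_a:\ \|x_a\|^2_{(\sum_bN_bx_bx_b^\top)^{-1}}\le\Delta_a^2/2\ \text{ for all }a\ne a^*\Big\}.
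\]
Under standard Gaussian noise, every policy whose regret is $o(T^\alpha)$ for all $\theta$ and all $\alpha>0$ has $\liminf_TR_T^\pi(h)/\log T\ge c^*$ \citep{lattimore2017}.

\begin{corollary}\label{cor:linear}
Suppose the model has an intercept, that is, one coordinate equals $1$ for every arm. Run \model{} with $F_a(u)=\la x_a,u\ra$, $S\ge\max\{1,\|\theta\|\}$ and $L\ge\max_a\|x_a\|^2$. For every $T\ge2$, with probability at least $1-\delta$,
\[
R_T\le C(1+R^2)\,c^*\log(KT/\delta)\log(4/\Delta).
\]
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses the network only through \eqref{eq:represent} and Lemma~\ref{lem:network}. With $\phi_a=g_a=x_a$, \eqref{eq:represent} and parts (i) and (ii) of that lemma are immediate, and the proof of part (iii) applies with no linearization error. So \eqref{eq:instance} holds.

Let $N$ be feasible for $c^*$ and let $\alpha>0$. Take $(1+\alpha)N/2$ and add a weight $w$ to $a^*$, which costs nothing. In the resulting inverse design norm, $\|x_a-x_{a^*}\|\le\Delta_a/\sqrt{1+\alpha}+w^{-1/2}$, which is at most $\Delta_a$ for $a\ne a^*$ and large $w$. Hence $G_0(S_1)\le c^*/2$.
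\end{proof}

Here $S$ affects only the running time. As an example, take the arms $(1,1)$, $(1,1-\Delta)$, $(1,0)$ and $\theta=(0,1)$. Then $z_2=\Delta z_3$, so $G_0(S_1)\le1$, and for constant $R$ the regret is $O(\log(T/\delta)\log(4/\Delta))$. An additive term $1/\Delta$ would be of order $\sqrt T$ at $\Delta=T^{-1/2}$.

\section{Conclusion}

We showed that reward perturbations, when directed at unresolved arms, give a neural bandit nearly instance-optimal regret at finite horizons together with the $\tilde O(\sqrt{\tilde dT})$ worst-case rate, and without a covariance matrix. The guarantee is for \model{}, and we make no such claim for NPR.

Some gaps remain. Our upper and lower bounds differ by logarithmic factors, including $\log(4/\Delta)$. In the neural case, the competitor must perform well on a ball that is larger than the learner's by a constant factor, and our constants are large. Like \citep{jia2022}, we assume a fixed finite arm set and a polynomially wide network. Changing arm sets and cheaper model updates are natural next steps.

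\appendix

\section{Background for the Analysis}
\label{app:background}

\begin{definition}[\citep{jacot2018,cao2019}]
Let $\Theta^{(1)}_{ab}=\Sigma^{(1)}_{ab}=\la x_a,x_b\ra$. With $U\sim\cN(0,\Sigma^{(l)})$, let
\[
\Sigma^{(l+1)}_{ab}=2\,\EE[\mathrm{ReLU}(U_a)\mathrm{ReLU}(U_b)],\qquad
\Theta^{(l+1)}_{ab}=2\,\Theta^{(l)}_{ab}\,\PP(U_a>0,U_b>0)+\Sigma_{ab}^{(l+1)} .
\]
The NTK matrix is $H=(\Theta^{(L)}+\Sigma^{(L)})/2$.
\end{definition}

The diagonal entries of $\Sigma^{(l)}$ equal $1$, and those of $\Theta^{(l)}$ equal $l$. The Schur product theorem gives $\Theta^{(L)}\succeq\Sigma^{(L)}\succeq0$. Therefore
\begin{equation}\label{eq:order}
\Sigma^{(L)}\preceq H\preceq\Theta^{(L)}\preceq2H .
\end{equation}
A second-moment matrix dominates the outer product of the mean, and $\EE[\mathrm{ReLU}(U_a)]=1/\sqrt{2\pi}$. So $H\succeq\Sigma^{(L)}\succeq\mathbf 1\mathbf 1^\top/\pi$, and $\mathbf 1^\top H^{-1}\mathbf 1\le\pi<4$. The vector $v_1=\sum_a(H^{-1}\mathbf 1)_a\phi_a$ then satisfies \eqref{eq:represent}.

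We use two published results on wide networks.

\begin{lemma}[Theorem 3.1 of \citep{arora2019}]\label{lem:arora}
Write $W_l=\sqrt{2/m}\,\bar W_l$ for $l<L$ and $W_L=\bar W_L/\sqrt m$, so that the entries of $\bar W$ are initially standard Gaussian. Let $\bar\Theta_{ab}=\la\nabla_{\bar W}f(x_a;\theta_0),\nabla_{\bar W}f(x_b;\theta_0)\ra$. If $m\ge\mathrm{poly}(L)\,\alpha^{-4}\log(L/\delta')$, then for each pair $a,b$, with probability at least $1-\delta'$, $|\bar\Theta_{ab}-\Theta^{(L)}_{ab}|\le L\alpha$.
\end{lemma}

\begin{lemma}[Lemma 4.1 of \citep{cao2019}]\label{lem:cao}
There is an absolute constant $c>0$ such that the following holds for $\omega\le cL^{-6}(\log m)^{-3/2}$, with probability at least $1-O(KL^2)\exp(-\Omega(m\omega^{2/3}L))$. For all $a$, and all $\theta,\theta'$ whose layers are within Frobenius distance $\omega$ of those of $\theta_0$,
\[
|f(x_a;\theta')-f(x_a;\theta)-\la\nabla f(x_a;\theta),\theta'-\theta\ra|\le O\big(\omega^{1/3}L^2\sqrt{m\log m}\big)\sum_{l<L}\|W_l'-W_l\|_2 .
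\]
\end{lemma}

We also use three standard facts \citep[Chapters 14--15]{lattimore2020}. Let $\PP_h$ and $\PP_{h'}$ be the laws of the interaction of one policy with two instances under standard Gaussian noise, and let $N$ be its expected counts under $h$. Their relative entropy is $\mathrm{KL}=\sum_aN_a(h_a-h_a')^2/2$. For every event $E$, Pinsker's inequality gives $\mathrm{KL}\ge2(\PP_h(E)-\PP_{h'}(E))^2$, and the Bretagnolle--Huber inequality gives $\PP_h(E)+\PP_{h'}(E^c)\ge e^{-\mathrm{KL}}/2$.

\section{Proofs of the Lemmas in Sections~\ref{sec:regret} and~\ref{sec:compare}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:network}}

Let $\hat\Theta$ be the Gram matrix of the $g_a$. The vector $g_a$ is $\nabla_{\bar W}f(x_a;\theta_0)$ with its hidden-layer blocks divided by $\sqrt2$. So $\bar\Theta/2\preceq\hat\Theta\preceq\bar\Theta$. By Lemma~\ref{lem:arora} and a union bound, $\|\bar\Theta-\Theta^{(L)}\|_2\le\lambda_0/2$ with probability at least $1-\delta/8$. With \eqref{eq:order}, this gives
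\[
H/4\preceq\hat\Theta\preceq3H .
\]
Hence $\|g_a\|^2\le3L$. The vector $u^*=\sum_a(\hat\Theta^{-1}h)_ag_a$ reproduces $h$ and has $\|u^*\|^2=h^\top\hat\Theta^{-1}h\le4S^2$. This proves (i). For (ii), let $o=(\la g_a,u\ra)_a$ and $v=\sum_a(H^{-1}o)_a\phi_a$. Then $\|v\|^2=o^\top H^{-1}o\le3\,o^\top\hat\Theta^{-1}o\le3\|u\|^2$.

For (iii), let $u^\circ=A(N)^{-1}\sum_by_bg_b$, so that $\|u^\circ\|\le r:=\sqrt{3L}\,Y/\lambda$. Apply Lemma~\ref{lem:cao} with $\omega=(2r+1)/\sqrt m$. With probability at least $1-\delta/8$, for all $a$ and all $\|u\|,\|u'\|\le2r+1$,
\[
|F_a(u')-F_a(u)-\la\nabla F_a(u),u'-u\ra|\le\zeta:=C(2r+1)^{4/3}L^3m^{-1/6}\sqrt{\log m}.
\]
In particular, $|F_a(u)-\la g_a,u\ra|\le\zeta$ on this ball. Letting $u'-u$ range over unit vectors then gives $\|\nabla F_a(u)-g_a\|\le3\zeta$ for $\|u\|\le2r$. For such $u$,
\[
\nabla\cL(u)-A(N)(u-u^\circ)=\sum_a\Big[N_a\big(F_a(u)-\la g_a,u\ra\big)\nabla F_a(u)+\big(N_a\la g_a,u\ra-y_a\big)\big(\nabla F_a(u)-g_a\big)\Big].
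\]
If $\zeta\le1$, this has norm at most $\zeta'=\zeta\,[T(\sqrt{3L}+3)+3(2\sqrt{3L}\,rT+Y)]$. Since $\lambda I\preceq A(N)\preceq I/\eta$, a gradient step from $u_i$ with $\|u_i\|\le2r$ satisfies
\[
\|u_{i+1}-u^\circ\|\le(1-\eta\lambda)\|u_i-u^\circ\|+\eta\zeta' .
\]
A polynomial width ensures $\zeta+\sqrt{3L}\,\zeta'/\lambda\le\iota/2$, and in particular $\zeta\le1$ and $\zeta'\le\lambda r$. By induction every iterate stays within distance $r$ of $u^\circ$, and $\|u_i-u^\circ\|\le e^{-\eta\lambda i}r+\zeta'/\lambda$. The final prediction error is at most $\zeta+\sqrt{3L}\,(e^{-\eta\lambda n_{\rm gd}}r+\zeta'/\lambda)\le\iota$. \qed

\subsection{Proof of Lemma~\ref{lem:gaps}}

Within an epoch, write $A=A(N)$ for the current allocation, and put
\[
w_a=(g_a-g_\ha)/c_a,\qquad V_a=1+\|w_a\|^2_{A^{-1}} .
\]
We first show that the algorithm tracks $V_a$.

\begin{lemma}\label{lem:track}
Throughout each while loop, $\|N\|_1\le T$ and $|\hat V_a-V_a|\le1/(3q)$ for all $a$.
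\end{lemma}

\begin{proof}
We have $c_a\ge\eps_k\ge1/T$, so line~\ref{line:budget} ensures $\|N\|_1\le T/(Jn)+\tau\le T$. The loop therefore makes at most $T/\tau$ steps. Initially $\hat V=V$. By the Sherman--Morrison formula, adding $\tau$ to $N_b$ lowers $V_a$ by
\begin{equation}\label{eq:drop}
d_a=\frac{\tau(\kappa_a-\kappa_\ha)^2}{c_a^2(1+\tau\kappa_b)},\qquad\text{where }\kappa_a=g_a^\top A^{-1}g_b .
\end{equation}
Here $\kappa_b\ge0$, $|\kappa_a|\le\Lambda:=3L/\lambda=1/(q\tau)$, and $|\hat\kappa_a-\kappa_a|\le\iota$. Replacing $\kappa$ by $\hat\kappa$ changes $(\kappa_a-\kappa_\ha)^2$ by at most $10\Lambda\iota$. It changes $1+\tau\kappa_b$ by at most $\tau\iota\le1/2$. So the error in one step is at most $\tau T^2(20\Lambda\iota+8\Lambda^2\tau\iota)\le28\tau T^2\Lambda\iota$. The total error is at most $28T^3\Lambda\iota=0.28/q$.
\end{proof}

Consider an epoch that reaches its sampling step, and fix an arm $a$. Since $\hat V_a\le9$, Lemma~\ref{lem:track} gives $\|w_a\|_{A^{-1}}\le3$. Condition on everything before one batch. Let $\alpha_b=w_a^\top A^{-1}g_b$ and $X=\sum_b\alpha_by_b$. As $\EE y_b=N_b\la g_b,u^*\ra$,
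\[
\Big|\EE X-\frac{h_a-h_\ha}{c_a}\Big|=\lambda|w_a^\top A^{-1}u^*|\le\sqrt\lambda\,\|u^*\|\,\|w_a\|_{A^{-1}}\le0.03 .
\]
The Poisson counts are independent, and given them the noise terms are martingale differences. Hence
\[
\mathrm{Var}(X)\le\frac{1+R^2}n\sum_bN_b\alpha_b^2\le10^{-5}\,\|w_a\|_{A^{-1}}^2\le9\cdot10^{-5}.
\]
By Chebyshev's inequality, $|X-\EE X|>1/32$ has probability at most $1/8$. Also $\EE\|y\|_1\le(1+R)\|N\|_1\le(1+R)T/(Jn)\le T$, so $\|y\|_1>Y$ has probability at most $1/8$. Outside these two events, Lemma~\ref{lem:network}(iii) gives
\[
|\hat h^j_a-\hat h_\ha^j-(h_a-h_\ha)|\le(0.03+1/32)\,c_a+2\iota\le c_a/16 .
\]
Each batch thus fails with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, at least half of the batches fail with probability at most $e^{-J/8}$. At most $2+\log_2T\le2T$ epochs pass line~\ref{line:stop}. A union bound shows that, with probability at least $1-\delta/4$,
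\begin{equation}\label{eq:median}
|D_a-(h_a-h_\ha)|\le c_a/16\qquad\text{for all arms and epochs,}
\end{equation}
where $\ha$ is the reference arm before its update. Call this event $E_1$.

We prove \eqref{eq:invariant} by induction. It holds for $k=0$ because $\eps_0=2$. Suppose it holds for $k$. The bounds on $c_a$ follow at once, and $\hat\Delta_\ha=0$ gives $\Delta_\ha\le4\eps_k/7$. By \eqref{eq:median}, $D_a-\Delta_\ha$ is within $(\Delta_a+\eps_k)/8$ of $-\Delta_a$. So $|\max_iD_i-\Delta_\ha|\le\eps_k/8$. The new estimate $\max_iD_i-D_a$ is then within $\Delta_a/8+\eps_k/4=\Delta_a/8+\eps_{k+1}/2$ of $\Delta_a$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

We keep the notation $A$, $w_a$, $V_a$. At a step of the while loop, define
\[
\Psi=\|V\|_q,\qquad p_a=(V_a/\Psi)^{q-1},\qquad M=\sum_ap_aw_aw_a^\top,\qquad\sigma_i^2=g_i^\top A^{-1}MA^{-1}g_i .
\]
By Lemma~\ref{lem:track} and $V_a\ge1$, both $(\hat V_a/V_a)^{q-1}$ and $(\|\hat V\|_q/\Psi)^{q-1}$ lie in $[2/3,e^{1/3}]$. So $\hat p_a/p_a\in[1/3,3]$. Also $\Psi\ge8$, because the loop has not ended. We show that $1/\Psi$ grows in proportion to the cost spent.

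\paragraph{The event $E_2$.}
The linearized response of arm $i$ to $y^j$ is $X_i^j=\sum_a\gamma_a^j\sqrt{\hat p_a}\,g_i^\top A^{-1}w_a$. Given the past, $X_i^1,\dots,X_i^{J'}$ are independent centered Gaussians with a common variance in $[\sigma_i^2/3,3\sigma_i^2]$. The Chernoff bound gives $\PP(\chi^2_{J'}/J'\notin[1/2,2])\le2e^{-J'/11}$, and there are at most $2T^2/\tau$ steps in all. So with probability at least $1-\delta/4$, at every step and for all $i$,
\begin{equation}\label{eq:chi}
\frac{\sigma_i^2}6\le\frac1{J'}\sum_j(X_i^j)^2\le6\sigma_i^2,\qquad\sum_j(\gamma_i^j)^2\le2J' .
\end{equation}
Call this event $E_2$. On it, $\|y^j\|_1\le2KT\sqrt{2J'}\le Y$, so $|\Fit(N,y^j)_i-X_i^j|\le\iota$. The rest of the proof takes place on $E_1\cap E_2$.

\paragraph{A comparison allocation.}
Let $\bar N$ be $(\eps_k,S_0)$-feasible, and put $N^\circ=36\bar N$ and $A_\circ=A(N^\circ)$. Given $u$, take $v$ from Lemma~\ref{lem:network}(ii). Lemma~\ref{lem:gaps} gives $(\Delta_a+\eps_k)+(\Delta_\ha+\eps_k)\le6c_a$. So by \eqref{eq:feasible} and $108/S_0^2\le\lambda$,
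\[
\la w_a,u\ra^2=\frac{\la z_a-z_\ha,v\ra^2}{c_a^2}\le36\Big(\frac{3\|u\|^2}{S_0^2}+\sum_i\bar N_i\la g_i,u\ra^2\Big)\le u^\top A_\circ u .
\]
Thus $\|w_a\|_{A_\circ^{-1}}\le1$ for all $a$, and $B:=\sum_aN_a^\circ c_a\le54\sum_a\bar N_a(\Delta_a+\eps_k)$. It suffices to prove $\sum_aN_ac_a\le1200B$ and take the infimum over $\bar N$. Since $\|N\|_1\le T$ and $c_a\le5$, we may assume $B\le T$.

\paragraph{Some arm is informative for its cost.}
H\"older's inequality gives $\sum_ap_a\le K^{1/q}\le2$. Since $\sum_ap_aV_a=\Psi$,
\[
\Phi:=\tr(MA^{-1})=\Psi-\sum_ap_a\ge3\Psi/4\ge6 .
\]
By the Cauchy--Schwarz inequality and $\lambda I\preceq A$,
\[
\Phi^2\le\tr(MA_\circ^{-1})\,\tr(A_\circ A^{-1}MA^{-1})\le2\Big(\Phi+\sum_iN_i^\circ\sigma_i^2\Big).
\]
Hence $\sum_iN_i^\circ\sigma_i^2\ge\Phi^2/3\ge\Psi^2/6$. In particular, no step is made if $B=0$. Otherwise,
\[
\psi:=\max_i\frac{\sigma_i}{\sqrt{c_i}}\ge\frac{\Psi}{\sqrt{6B}}\ge\frac3{\sqrt T}.
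\]

\paragraph{The selected arm is nearly as good.}
The algorithm maximizes $\big(\sum_j\Fit(N,y^j)_i^2/(J'c_i)\big)^{1/2}$ over $i$. Replacing the fits by $X_i^j$ changes this by at most $\iota\sqrt T\le\psi/300$. By \eqref{eq:chi}, the selected arm $b$ has $\sqrt6\,\sigma_b/\sqrt{c_b}\ge\psi/\sqrt6-\psi/150$. So $\sigma_b/\sqrt{c_b}\ge\psi/7$, and
\begin{equation}\label{eq:gain}
\sigma_b^2\ge\frac{c_b\Psi^2}{300B}.
\end{equation}

\paragraph{Progress.}
Since $\tau\kappa_b\le1/q$, the decrease \eqref{eq:drop} satisfies $\frac\tau2(w_a^\top A^{-1}g_b)^2\le d_a\le V_a/q$. For $0\le x\le1/q$ we have $(1-x)^q\le1-qx/2$. The value $\Psi_+$ after the step therefore satisfies
\[
\Psi_+^q\le\Psi^q-\frac q2\Psi^{q-1}\sum_ap_ad_a\le\Psi^q\exp\Big(-\frac{q\tau\sigma_b^2}{4\Psi}\Big).
\]
With \eqref{eq:gain}, this gives
\[
\frac1{\Psi_+}\ge\frac1\Psi+\frac{\tau\sigma_b^2}{4\Psi^2}\ge\frac1\Psi+\frac{\tau c_b}{1200B}.
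\]
The step adds $\tau c_b$ to $\sum_aN_ac_a$, and $1/\Psi$ always lies in $(0,1]$. Summing over the steps gives $\sum_aN_ac_a\le1200B$. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}

In this proof, $c_a=\Delta_a+\eps$, $c_a'=\Delta_a+\eps'$ and $\phi_*=\phi_{a^*}$. Let $N$ be $(\eps,2s)$-feasible, with cost $B=\sum_aN_ac_a$.

\paragraph{Passing to differences.}
Given $v$, put $v'=v-\la\phi_*,v\ra v_1$. By \eqref{eq:represent}, $\la\phi_a,v'\ra=\la z_a,v'\ra=\la z_a,v\ra$ and $\|v'\|^2\le2\|v\|^2+8\la\phi_*,v\ra^2$. Applying \eqref{eq:feasible} to $v'$ shows that
\begin{equation}\label{eq:diff}
\|z_a\|_{M^{-1}}\le c_a\ \text{ for all }a,\qquad\text{where }M=\frac{I+4\phi_*\phi_*^\top}{2s^2}+\sum_bN_bz_bz_b^\top .
\end{equation}

\paragraph{Removing the cheap arms.}
Write $M=M_0+M_1$, where $M_1=\sum_{b:\,c_b<\eps'}N_bz_bz_b^\top$. These arms may have very large total weight, but by \eqref{eq:diff} they cover few directions:
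\begin{equation}\label{eq:few}
\tr(M_1M^{-1})\le\sum_{b:\,c_b<\eps'}N_bc_b^2\le\eps'B .
\end{equation}

\paragraph{Replacing them.}
For $\mu\in\RR_+^K$, let $Q=\sum_a\mu_az_az_a^\top/(c_a')^2$. Choose $\mu$ to maximize $\log\det(M_0+Q)-2\|\mu\|_1$. A maximizer exists because the first term grows only logarithmically. The first-order conditions are
\begin{equation}\label{eq:kkt}
\|z_a\|^2_{(M_0+Q)^{-1}}\le2(c_a')^2\quad\text{for all $a$, with equality if }\mu_a>0 .
\end{equation}
The map $X\mapsto\tr(X(M_0+X)^{-1})=\tr(I)-\tr(M_0(M_0+X)^{-1})$ is nondecreasing on positive semidefinite matrices. Therefore
\begin{align*}
2\|\mu\|_1=\tr\big(Q(M_0+Q)^{-1}\big)&\le\tr\big((Q+M_1)(M+Q)^{-1}\big)\\
&\le\tr(QM^{-1})+\tr(M_1M^{-1})\le\|\mu\|_1+\eps'B .
\end{align*}
The last step uses \eqref{eq:diff}, $c_a\le c_a'$ and \eqref{eq:few}. So $\|\mu\|_1\le\eps'B$.

\paragraph{Returning to pulls.}
Let $n_a=2N_a\mathbf 1\{c_a\ge\eps'\}+2\mu_a/(c_a')^2$. If $c_a\ge\eps'$, then $c_a'\le2c_a$. Hence
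\[
\sum_an_ac_a'\le4B+2\|\mu\|_1/\eps'\le6B .
\]
Let $N'$ give weight $2n_a$ to each arm $a$, and a further $2\sum_an_a+4/s^2$ to $a^*$. Since $z_az_a^\top\preceq2\phi_a\phi_a^\top+2\phi_*\phi_*^\top$,
\[
2(M_0+Q)=s^{-2}(I+4\phi_*\phi_*^\top)+\sum_an_az_az_a^\top\preceq P_s(N').
\]
By \eqref{eq:kkt}, $N'$ is $(\eps',s)$-feasible. As $c'_{a^*}=\eps'\le c_a'$ and $s\ge1$, its cost is at most $4\sum_an_ac_a'+4\eps'\le24B+4\eps'$. \qed

\subsection{Proof of Lemma~\ref{lem:effdim}}

Put $c_a=\Delta_a+\eps$. Let $N\in\RR_+^K$ maximize $\log\det P_s(N)-\frac14\sum_aN_ac_a^2$, and write $P=P_s(N)$. The first-order conditions give $\|\phi_a\|_{P^{-1}}\le c_a/2$, with equality if $N_a>0$. So $\|z_a\|_{P^{-1}}\le(c_a+\eps)/2\le c_a$, and $N$ is feasible. Since $N_a\|\phi_a\|^2_{P^{-1}}\le1$, we also have $N_a\le4/\eps^2$. Using $x/(1+x)\le\log(1+x)$,
\[
\frac\eps4\sum_aN_ac_a\le\frac14\sum_aN_ac_a^2=\tr\Big(P^{-1}\sum_aN_a\phi_a\phi_a^\top\Big)\le\log\det\Big(I+s^2\sum_aN_a\phi_a\phi_a^\top\Big).
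\]
The right side is at most $\log\det(I+4s^2H/\eps^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

For a vector $v$, write $u_a=\la\phi_a,v\ra$ and $h'_a=h_a+2u_a$. Then $\mathrm{KL}=2\sum_aN_au_a^2$.

\paragraph{Part (i).}
Put $c_a=\Delta_a+\eps$ and $\bar u=\sum_aN_au_a/T$. We claim that, for all $v$,
\begin{equation}\label{eq:claim}
\max_{a\in\cA}\frac{(u_a-\bar u)^2}{c_a^2}\le\frac{\|v\|^2}{16S_1^2}+64\sum_aN_au_a^2 .
\end{equation}
This proves (i), because $|\la z_a,v\ra|\le|u_a-\bar u|+|u_{a^*}-\bar u|$ and $c_{a^*}\le c_a$.

Suppose \eqref{eq:claim} fails. Rescale $v$ so that the left side equals one, with $u_b-\bar u=c_b$ for some $b\in\cA$. Then $\|2v\|<8S_1$, $\mathrm{KL}<1/32$ and $|\bar u|<1/8$. Also $|2u_a|\le2(c_a+|\bar u|)\le5$ on $\cA$. So $h'\in\cH_\cA$. Define the random averages
\[
D=\frac1T\sum_t\Delta_{a_t},\qquad U=\frac1T\sum_t(u_{a_t}-\bar u),\qquad X=\frac1T\sum_t\Big(\max_{a\in\cA}h'_a-h'_{a_t}\Big).
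\]
Comparing with arm $b$ gives $X\ge-\Delta_b+2c_b+D-2U\ge2\eps-2U$.

Under $h$, the variable $U+D+\eps$ is nonnegative and has mean at most $9\eps/8$. Markov's inequality gives $\PP_h(U\ge\eps/2)\le3/4$, so $\PP_h(X>\eps)\ge1/4$. Under $h'$, the variable $X$ is nonnegative and has mean at most $\eps/8$, so $\PP_{h'}(X>\eps)\le1/8$. Pinsker's inequality now gives $\mathrm{KL}\ge1/32$, a contradiction.

\paragraph{Part (ii).}
Put $\nu=\log(T\Delta/(8\bar R))$, so that $0<\nu\le T$. It suffices to show that $2N/\nu$ is $(0,S_1)$-feasible, because its cost is $2R_T^\pi(h)/\nu$.

Suppose it is not. After rescaling, there are $v$ and $b\ne a^*$ with
\[
u_b-u_{a^*}=\Delta_b,\qquad|u_a-u_{a^*}|\le\Delta_a\ \text{ for all }a,\qquad\frac{\|v\|^2}{S_1^2}+\frac2\nu\sum_aN_au_a^2<1 .
\]
In particular, $\mathrm{KL}<\nu$. Since $N_{a^*}\ge T-\bar R/\Delta\ge T/2$, we have $|u_{a^*}|\le1$. Hence $|2u_a|\le4$ for all $a$, and $h'\in\cH_{[K]}$. Under $h'$, the arm $a^*$ has gap at least $h_b'-h'_{a^*}=\Delta_b\ge\Delta$. Let $E$ be the event that $a^*$ is pulled at most $T/2$ times. By the Bretagnolle--Huber inequality,
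\[
2\bar R\ge R_T^\pi(h)+R_T^\pi(h')\ge\frac{T\Delta}2\big(\PP_h(E)+\PP_{h'}(E^c)\big)\ge\frac{T\Delta}4e^{-\mathrm{KL}}>2\bar R,
\]
a contradiction. \qed

\end{document}
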